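# Web inequalities and single-vertex lift-and-project relaxations of the stable set problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Giandomenico, Rossi and Smriglio obtained cutting planes for the stable set problem from a relaxation $N_j(K,K)$, which retains only the part of the Lovász–Schrijver $M(K,K)$ formulation attached to one vertex $j$. For an induced web $W(p,q)$ containing $j$, with $p=\omega q+r$ and $0\le r<q$, they proved that the web inequality is implied when $r\le\omega$. We determine exactly when it is implied: this happens if and only if $p\ge 3q$ or $\lceil q/r\rceil(r-1)\le q$. Further results concern the case in which the whole graph is a web. We characterize when the closure $\bigcap_jN_j(K,K)$ implies the web inequality, and show that its bound on the stability number is within a factor $12/11$, which is best possible. We also list all webs for which a single $N_j(K,K)$ equals the stable set polytope. They include every web with $p\ge4q-4$.

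**Keywords** Stable set problem · Lift-and-project · Web inequalities · Multicommodity flows

**Mathematics Subject Classification** 90C10 · 90C27 · 90C57

## 1 Introduction

Let $G=(V,E)$ be a graph. Its stable set polytope $\mathrm{STAB}(G)$ is the convex hull of the incidence vectors $\chi^S$ of the stable sets $S$. Writing $x(S)=\sum_{i\in S}x_i$, the non-negativity constraints and the clique inequalities $x(C)\le1$ define the relaxation $K=\mathrm{QSTAB}(G)$.

The operator $M(K,K)$ of Lovász and Schrijver [9] multiplies these constraints in pairs and linearizes the products. Its projection $N(K,K)$ is strong, but expensive to optimize over [6]. For this reason Giandomenico, Rossi and Smriglio [7] introduced a smaller relaxation $N_j(K,K)$ for each vertex $j$, and separated over these relaxations one at a time. It is natural to ask how much strength is lost.

Web inequalities, due to Trotter [11], are the class for which [7] leaves this question unresolved. For $q\ge2$ and $p\ge2q+1$, the *web* $W=W(p,q)$ has vertex set $\mathbb Z_p$, and two vertices are adjacent when their circular distance is at least $q$. The *web inequality* is $x(W)\le q$. Throughout we write
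$$p=\omega q+r,\qquad 0\le r<q,\qquad \kappa=\lceil q/r\rceil\quad(\text{if } r>0).$$
Theorem 3 of [7] states that $N_j(K,K)$ implies the inequality of a web containing $j$ if $r\le\omega$. It is remarked there, without proof, that this condition is not necessary and that some webs fail.

In this paper we find the exact condition. Call $(p,q)$ *exceptional* if
$$p<3q\quad\text{and}\quad \kappa(r-1)>q. \tag{1}$$
Equivalently, $\omega=2$ and $q$ is not a sum of terms equal to $r-1$ or $r$. Our main result (Theorem 1) is that, in any graph, $N_j(K,K)$ implies the inequality of an induced web containing $j$ if and only if $(p,q)$ is not exceptional. In particular, no restriction on $r$ is needed once $\omega\ge3$.

When $G$ is itself the web $W(p,q)$, we also prove the following.

- The closure $\bigcap_jN_j(K,K)$ implies the web inequality if and only if $(p/g,q/g)$ is not exceptional, where $g=\gcd(p,q)$ (Theorem 2).
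- The closure always satisfies $x(V)<\frac{12}{11}q$, and the constant cannot be lowered (Theorem 3).
- $N_j(K,K)=\mathrm{STAB}(G)$ if and only if $p\ge4q-4$, or $p\le2q+2$, or $(p,q)\in\{(13,5),(19,8)\}$ (Theorem 4). Theorem 5 answers the same question for the closure.

Section 2 reviews earlier work and Sect. 3 describes the relaxation. Theorem 1 is proved in Sect. 4. Section 5 treats the closure, Sect. 6 treats complete descriptions, and Sect. 7 concludes.

## 2 Survey of known results

### 2.1 Relaxations implying web inequalities

All web inequalities are implied by the semidefinite Lovász–Schrijver strengthening of the edge formulation [5], and also by $N(K,K)$ [6]. For coprime $p$ and $q$, Bianchi, Escalante and Montelar [2] showed that the disjunctive procedure of Balas, Ceria and Cornuéjols [1] must be applied to exactly $r$ variables to derive the web inequality from $K$. (Our webs are called antiwebs in [2,4,8,10,12].)

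For $N_j(K,K)$ we know of no result on webs beyond that of [7]. Its proof multiplies one fixed clique through $j$ by $q$ cliques that cover the other vertices of the web. Our certificates let both factors vary, and a multicommodity flow determines how they are paired. Table 1 compares the results.

**Table 1** Implied web inequalities

| Relaxation | Webs $W(p,q)$ | Reference |
|---|---|---|
| $N(K,K)$ | all | [6] |
| $N_j(K,K)$, $j\in W$ | those with $r\le\omega$ | [7] |
| $N_j(K,K)$, $j\in W$ | exactly those with $p\ge3q$ or $\kappa(r-1)\le q$ | Theorem 1 |
| $\bigcap_jN_j(K,K)$, $G=W$ | exactly those with $p\ge3q$ or $\kappa(r-g)\le q$ | Theorem 2 |

### 2.2 Facts about webs

Intervals such as $[a,b)$ consist of integers, and vertices of a web are read modulo $p$. The stability number of $W(p,q)$ is $q$, and the $p$ *windows* $[a,a+q)$ are stable sets. The clique number is $\omega$. We use three published results.

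**(F1)** (Lovász and Schrijver [9]) Let $H$ have no isolated vertices. One round of their linear operator $N$, applied to the edge relaxation of $H$, gives the polytope defined by the non-negativity, edge and odd cycle inequalities.

**(F2)** (Wagler [12], building on Shepherd [10]) The polytope $\mathrm{STAB}(W(p,q))$ is defined by the non-negativity and clique inequalities and the inequalities of the induced webs $W(p',q')$ with $\gcd(p',q')=1$.

**(F3)** (Trotter [11]) The web $W(p',q')$ is an induced subgraph of $W(p,q)$ if and only if $p'q\le pq'$ and $p(q'-1)\le p'(q-1)$.

We also need the position of an induced web. List the vertices of an induced $W(p',q')$ in $W(p,q)$ as an increasing sequence $(z_i)$ with $z_{i+p'}=z_i+p$. Then
$$z_{i+q'-1}-z_i\le q-1,\qquad z_{i+q'}-z_i\ge q\qquad\text{for all } i. \tag{2}$$
Indeed, the $2q'-2$ non-neighbours of $z_i$ in the subweb lie in the two windows having $z_i$ as an end. Each window contains at most $q'$ vertices of the subweb, so each contains exactly $q'$. Conversely, a sequence satisfying (2) induces $W(p',q')$, with $z_i$ in the role of vertex $i$.

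## 3 The $N_j(K,K)$ relaxation

A *lifted point* has coordinates $x_i$ for the vertices and $x_{ik}=x_{ki}$ for the non-adjacent pairs. We put $x_{ii}=x_i$, and $x_{ik}=0$ on edges. For a vertex $i$ and cliques $C,C'$, possibly empty, define
$$s(i,C)=x_i-\sum_{k\in C}x_{ik},\qquad t(C,C')=1-x(C')-\sum_{i\in C}s(i,C').$$
The function $t$ is symmetric. It equals $1-x(C\cup C')$ plus the sum of $x_{ik}$ over the non-adjacent pairs with $i\in C$, $k\in C'$ and $i\ne k$. As in [6,7], $s\ge0$ is a *clique-variable inequality* (CVI) and $t\ge0$ is a *clique-product inequality* (CPI).

Let $V(j)$ be the set of neighbours of $j$, and let $\bar V(j)=V\setminus(V(j)\cup\{j\})$. Let $\Omega(j)$ and $\bar\Omega(j)$ be the families of maximal cliques that contain and avoid $j$, respectively. Call a clique, or a single vertex, *near* if it lies in a member of $\Omega(j)$, and *far* if it lies in a member of $\bar\Omega(j)$. Every clique is near or far, and may be both. A clique meeting $\bar V(j)$ is far, and so are its subsets.

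The relaxation $M_j=M_j(K,K)$ of [7] consists of the non-negative lifted points satisfying
$$\begin{aligned}
t(C,C')&\ge0 &&(C\in\Omega(j),\ C'\in\bar\Omega(j)),\\
s(i,C')&\ge0 &&(i\text{ near},\ C'\in\bar\Omega(j)),\\
s(i,C)&\ge0 &&(i\text{ far},\ C\in\Omega(j)).
\end{aligned}\tag{3}$$
Its projection onto the variables $x_i$ is $N_j=N_j(K,K)$.

One may also admit non-maximal cliques. Let $M_j^*\subseteq M_j$ consist of the non-negative lifted points with $s(i,C)\ge0$ whenever $i$ or $C$ is near, and $t(C,C')\ge0$ whenever $C$ is near. We prove validity results for $M_j$ and construct all violating points in $M_j^*$. Our theorems therefore hold under either convention.

**Lemma 1** *Every point of $M_j$ has the following properties.*

(a) *$s(i,C)\ge0$ if one of $i,C$ is near and the other is far.*

(b) *$t(C,C')\ge0$ if $C$ is near and $C'\setminus\{j\}$ is far.*

(c) *Suppose that an induced web $W(p,q)$ contains $j$, or has $q$ consecutive vertices in $\bar V(j)$. Then $s(w,C)\ge0$ for every near vertex $w$ of the web and every clique $C$.*

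*Moreover, $M_j=M_j^*$ if $G$ is a web with $\omega=2$.*

*Proof* Enlarging $C$ cannot increase $s(i,C)$, which gives (a).

In (b), if $j\in C'$ then $t(C,C')=t(C\cup\{j\},C'\setminus\{j\})$. So assume $j\notin C'$, and choose $C\subseteq D\in\Omega(j)$ and $C'\subseteq D'\in\bar\Omega(j)$. Then
$$t(C,C')=t(D,D')+\sum_{i\in D\setminus C}s(i,D')+\sum_{i\in D'\setminus C'}s(i,C)\ge0 .$$

For (c), first let $w=j$. If $C$ is far, apply (a). If $C$ is near, then $s(j,C)\in\{0,x_j\}$. For $w\ne j$ it suffices, by (a), to show that $w$ is also far. If $j$ is in the web, $w$ is adjacent to $j-1$ or $j+1$. Otherwise $w$ is adjacent to one of the $q$ given vertices of $\bar V(j)$, because its non-neighbours in the web form two runs of length $q-1$.

Finally, in a web with $\omega=2$ every clique avoiding $j$ is far. Hence (a)–(c) give all constraints of $M_j^*$. □

Taking one clique empty in (b) recovers the inclusion $N_j\subseteq\mathrm{QSTAB}(G)$ of [7], provided $\bar V(j)\neq\emptyset$.

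A lifted point of an induced subgraph $H$ can be extended to $G$ by zeros. Then $s$ and $t$ depend only on the traces of the cliques on $H$, and $s(i,C)=0$ for $i\notin H$. In particular, if $j\in H$, points of $M_j^*$ for $H$ extend to points of $M_j^*$ for $G$. The next lemma deals with $j\notin H$.

**Lemma 2** *Let $H=W(p,q)$ be an induced subgraph of $G$ with $\omega=2$ and $r\nmid q$. If $j\notin H$ and $V(j)\cap H$ is stable, then $\xi\chi^H\in N_j$ for some $\xi>q/p$.*

*Proof* The point $(q/p)\mathbf 1$ is the average of the windows, so it lies in $\mathrm{STAB}(H)$. It satisfies the edge inequalities strictly. The same holds for each odd cycle inequality, since $(2n+1)q=np$ would give $q=nr$.

By (F1), $\xi\mathbf 1$ has a Lovász–Schrijver lifting for some $\xi>q/p$. As $H$ is triangle-free, this lifting is non-negative and satisfies all CVIs of $H$ and all CPIs with $|C|\le1$. A near clique meets $H$ in at most one vertex, so the extension by zeros lies in $M_j^*$. □

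## 4 On the strength of $N_j(K,K)$

### 4.1 Certificates from flows

Let $P$ be a doubly stochastic matrix indexed by $[0,q)$, and let $0\le c<q$. Consider the network on the nodes $[0,q+c)$ which has an arc $v\to v'+c$ of capacity $P_{vv'}$ whenever $P_{vv'}>0$. We say that $P$ is *$c$-routable* if

- $v\le v'+c$ for each arc, and
- the network can carry simultaneously one unit of flow from $u$ to $u+q$ for every $u\in[0,c)$.

Fix an induced web $W=W(p,q)$ and write $r=c_1+c_2$ with integers $c_1,c_2\ge0$. Put
$$U_1=[0,c_1),\qquad U_2=[q+c_1,q+r),\qquad C_{vv'}=\{c_1+v'\}\cup\{r+v+hq:1\le h<\omega\}.$$
The last vertex of $C_{vv'}$ is $v-q$ modulo $p$. The set $C_{vv'}$ is a clique whenever $-c_1\le v'-v\le c_2$.

**Lemma 3** *Let $P$ be $c_1$-routable and let $P^T$ be $c_2$-routable. Suppose that a lifted point satisfies all CVIs $s(w,C)\ge0$ with $w\in U_1\cup U_2$. Suppose also that $t(C,C_{vv'})\ge0$ whenever $C\subseteq U_1\cup U_2$ is a clique and $P_{vv'}>0$. Then $x(W)\le q$.*

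*Proof* If $P_{vv'}>0$, then $C_{vv'}$ is a clique by routability. Let $m_i(v,v')\ge0$ be the maximum of $s(w,C_{vv'})$ over $w\in U_i$, taken to be zero if $U_i=\emptyset$. Every vertex of $U_1$ is adjacent to every vertex of $U_2$, so the maximizers form a clique. The corresponding CPI reads
$$x(C_{vv'})+m_1(v,v')+m_2(v,v')\le1 .$$
Multiply by $P_{vv'}$ and sum. Since $P$ is doubly stochastic, we obtain
$$x\bigl(W\setminus(U_1\cup U_2)\bigr)+\sum_{i=1}^2\sum_{v,v'}P_{vv'}\,m_i(v,v')\le q. \tag{4}$$
It remains to prove that the $i$th inner sum is at least $x(U_i)$.

Put $a_1=0$ and $a_2=q+c_1$. The pair $(v,v')$ determines an arc $b\to b'$ in network $i$, namely $v\to v'+c_1$ for $i=1$ and $v'\to v+c_2$ for $i=2$. A vertex $w=a_i+u\in U_i$ is adjacent to all of $C_{vv'}$, except possibly $a_i-q+b$ and $a_i+b'$. Hence
$$s(w,C_{vv'})=x_w-x_{w,a_i-q+b}-x_{w,a_i+b'} .$$
Sum this expression along a path $u=b_0,b_1,\dots,b_n=u+q$ of the network. The result is
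$$x_w-x_{w,w-q}-x_{w,w+q}+\sum_{h=1}^{n-1}s\bigl(w,\{a_i-q+b_h,\ a_i+b_h\}\bigr)\ \ge\ x_w ,$$
because vertices differing by $q$ are adjacent.

Thus, if the arcs have costs $m_i(v,v')$, every path from $u$ to $u+q$ costs at least $x_{a_i+u}$. The simultaneous flow costs at least $x(U_i)$. The costs are non-negative and the flow respects the capacities, so it costs at most $\sum P_{vv'}m_i(v,v')$. □

Two choices of $P$ will suffice.

**Lemma 4** *Let $1\le r<q$. A matrix $P$ that is $c_1$-routable, with $P^T$ $c_2$-routable, exists in each of the following cases:*

(a) *$c_1=\lceil r/2\rceil$ and $c_2=\lfloor r/2\rfloor$;*

(b) *$c_1=1$, $c_2=r-1$ and $\kappa(r-1)\le q$.*

*Proof* (a) Put $c=\lceil r/2\rceil$, so that $2c\le q$. Let $P$ be block diagonal. Its first and last blocks have order $c$ and all entries $1/c$, and between them is an identity block of order $q-2c$. As $P$ is symmetric, it suffices to show that it is $e$-routable for $e\in\{c-1,c\}$.

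The condition on the arcs holds because $|v-v'|\le c-1$ on the support of $P$. This settles the case $e=0$, so let $e\ge1$. The network has sources $[0,e)$, inner nodes $[e,q)$ and sinks $[q,q+e)$. Each inner node has incoming and outgoing capacity one.

Every source has an arc of capacity $1/c$ to each of the inner nodes $[e,e+c)$. Every sink has such an arc from each of the inner nodes $[q-c,q)$. Give commodity $u$ the full capacity of the arcs leaving $u$ and of those entering $u+q$. Give it also the fraction $1/e$ of every arc between inner nodes. At each inner node this commodity has inflow and outflow $1/e$, so it is a unit flow from $u$ to $u+q$. Together the commodities use exactly the available capacity.

(b) Since $\kappa(r-1)\le q\le\kappa r$, we can divide $[0,q)$ into consecutive *short* blocks of length $r-1$ and *long* blocks of length $r$. Let $\sigma$ fix the short blocks pointwise. On a long block $[b,b+r)$ put $\sigma(b)=b+r-1$, and $\sigma(v)=v-1$ for $v\neq b$. Let $P_{v,\sigma(v)}=1$ for all $v$. Then $-1\le\sigma(v)-v\le r-1$, as required.

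The first network has a path from $0$ to $q$, which crosses short blocks by unit steps and each long block by a single arc. The second network has an arc $b+u\to b+u+L$ for each block $[b,b+L)$ and each $u\in[0,r-1)$. For fixed $u$ these arcs form a path from $u$ to $u+q$, and the $r-1$ paths are arc-disjoint. □

### 4.2 The characterization

**Theorem 1** *Let $W=W(p,q)$ be an induced subgraph of $G$ containing $j$. Then $N_j(K,K)$ satisfies $x(W)\le q$ if and only if $(p,q)$ is not exceptional.*

*Proof* **Sufficiency.** If $r=0$, the inequality is a sum of $q$ clique inequalities. Let $r\ge1$. We apply Lemma 3, labelling the web so that all vertices of $U_1\cup U_2$ are near. By Lemma 1, it then suffices to check that $C_{vv'}\setminus\{j\}$ is far whenever $P_{vv'}>0$.

If $\omega\ge3$, use Lemma 4(a) and label the web so that $j=-q$. Then $[0,q+r)\subseteq V(j)$, and $C_{vv'}$ contains $j+v$. For $v>0$ this vertex is in $\bar V(j)$. For $v=0$ we can replace $j$ by $j+1\in\bar V(j)$ and still have a clique, because $c_1+v'\ge1$.

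If $\omega=2$ and $\kappa(r-1)\le q$, use Lemma 4(b) with $j=0$. Then $U_1=\{j\}$, $U_2\subseteq V(j)$ and $C_{vv'}=\{1+v',v-q\}$. For $v>0$ we have $v-q\in\bar V(j)$. For $v=0$ we have $1+v'\le r<q$, so $1+v'\in\bar V(j)$.

**Necessity.** Let $(p,q)$ be exceptional, so $p=2q+r$ and $\kappa\ge2$. By the last assertion of Lemma 1 and extension by zeros, we may assume $G=W$ and $j=0$. It is enough to find a point of system (3) with $x(W)>q$. The maximal cliques are now the edges, and $V(0)=[q,q+r]$.

Let $\bar x$ be the average of the lifted incidence vectors of the $p$ windows. We construct a lifted point $y$, with some negative entries, such that

- $y(W)=\kappa(r-1)$, and
- $y$ satisfies every constraint that is tight at $\bar x$.

For small $\varepsilon>0$, the point $(1-\varepsilon)\bar x+\varepsilon y$ is then feasible, and it violates the web inequality by (1).

*Tight constraints.* No non-negativity constraint is tight at $\bar x$. A CPI is tight exactly when $C\cup C'$ meets every window. A CVI is tight exactly when $C$ meets every window containing $i$.

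If $i\in C$, the CVI is an identity. Otherwise, tightness forces $C=\{i-d',i+d\}$ with $0<d,d'<q$ and $d+d'\le q$, while adjacency gives $d+d'\ge q$. So the non-trivial tight CVIs have
$$C=\{i-q+d,\ i+d\},\qquad 0<d<q. \tag{5}$$

*The point $y$.* Put $\gamma(0)=0$, $\gamma(q)=\kappa$, and $\gamma(d)=\min\{\kappa-1,\lceil d/r\rceil\}$ for $0<d<q$. Then $\gamma=1$ on $[1,r]$ and $\gamma=\kappa-1$ on $[q-r,q)$. It follows that
$$\gamma(d')-\gamma(d)\le1\qquad\text{whenever } d,d'\in[0,q] \text{ and } d'-d\le r. \tag{6}$$
Let $U=[q+1,q+r)$. For $w\in V(0)$ and $0<d<q$, define $y$ by the following table, and set all other coordinates to zero.

| | $y_w$ | $y_{w,\,w-q+d}$ | $y_{w,\,w+d}$ |
|---|---|---|---|
| $w=q$ | $0$ | $\gamma(d)-\kappa$ | $\kappa-\gamma(d)$ |
| $w\in U$ | $\kappa$ | $\gamma(d)$ | $\kappa-\gamma(d)$ |
| $w=q+r$ | $0$ | $\gamma(d)$ | $-\gamma(d)$ |

A pair of vertices of $V(0)$ occurs twice in the table, and receives the value $\kappa-1$ both times. Thus $y$ is well defined, and $y(W)=\kappa(r-1)$.

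*The CVIs.* If $i$ is near, the CVIs (5) hold at $y$ with equality. If $i\in\bar V(0)$, system (3) requires $0\in C$. Then (5) leaves two cases:

- $C=\{0,q\}$ and $0<i<q$, where the slack is $\kappa-\gamma(i)$;
- $C=\{q+r,0\}$ and $q+r<i<p$, where the slack is $\gamma(i-q-r)$.

Both slacks are non-negative.

*The CPIs.* Consider a tight CPI with $C=\{0,w\}$ and $0\notin C'$. Put $\ell(i)=y_i-y_{wi}$. We must show that
$$L:=y_w+\sum_{i\in C'}\ell(i)\le1 .$$

Suppose $w\in U$. The edge $C'$ meets both $[1,q]$ and $[q+r,p)$, so it avoids $U$. It also meets $[w-q,w)$ and $[w+1,w+q]$. Hence $C'=\{w-q+d,w+d'\}$ with $0\le d<q$ and $0<d'\le q$. Adjacency gives $d'-d\le r$, and by (6)
$$L=\kappa-\gamma(d)-(\kappa-\gamma(d'))\le1 .$$

Suppose $w=q$. Then $C'$ meets $[q+1,2q]$ and $[q+r,p)$.

- If $C'$ contains $q+d'$ with $r\le d'\le q$, its other end is some $d\in[d'-r,d']$ with $d\neq0$. Then $L=(\gamma(d')-\kappa)+(\kappa-\gamma(d))\le1$.
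- Otherwise one end lies in $U$, where $\ell=1$, and the other lies in $[2q+1,p)$, where $\ell=0$.

Suppose $w=q+r$. Then $C'$ meets $[r,q+r)$ and $[1,q]$.

- If $C'$ contains $r+d$ with $0\le d\le q-r$, its other end is $w+d'$ with $d\le d'\le d+r$ and $d'<q$. Then $L=-\gamma(d)+\gamma(d')\le1$.
- Otherwise one end lies in $U$, where $\ell=1$, and the other lies in $[1,r)$, where $\ell=0$.

So $L\le1$ in all cases. □

*Example 1* The smallest web with $r>\omega$ is $W(11,4)$. For $j=0$, add the CPIs of the pairs
$$(\{0,5\},\{1,7\}),\quad(\{0,6\},\{2,8\}),\quad(\{0,5\},\{3,9\}),\quad(\{0,6\},\{4,10\}).$$
Then add the CVIs of vertex $0$ with $\{1,8\}$, $\{2,9\}$ and $\{3,10\}$, of vertex $5$ with $\{3,7\}$, and of vertex $6$ with $\{4,8\}$. The sum is $x(W)\le4$.

An exceptional pair has $r\ge4$, and hence $q\ge5$. The first ones are $(14,5)$, $(17,6)$, $(19,7)$ and $(20,7)$. For a given $q\ge5$, the condition $r\le\omega$ leaves $(q-2)(q-3)/2$ values of $p$ undecided. At most $q-4$ of them are exceptional.

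The same certificate can be used when $j$ is outside the web.

**Proposition 1** *Let $W=W(p,q)$ be an induced subgraph of $G$ with $r\ge1$, and let $j\notin W$. If $W$ has $q+r$ consecutive vertices in $V(j)$ and $q$ consecutive vertices in $\bar V(j)$, then $N_j(K,K)$ satisfies $x(W)\le q$.*

*Proof* Label the web so that $[0,q+r)\subseteq V(j)$. The $q$ consecutive non-neighbours lie in $[q+r,p)$, so each $C_{vv'}$ contains one of them and is far. Apply Lemmas 1, 3 and 4(a). □

## 5 On the strength of the closure

In this section $G=W(p,q)$. The closure $\bigcap_jN_j$ is convex and invariant under rotations. Hence the maximum of $x(V)$ over it is $p\,\xi(p,q)$, where
$$\xi(p,q)=\max\{\xi:\ \xi\mathbf 1\in N_0\}\ \ge\ q/p .$$

**Lemma 5** *If $2<p'/q'\le p/q<3$, then $\xi(p,q)\le\xi(p',q')$.*

*Proof* We use the standard homomorphism $\varphi(i)=\lfloor ip/p'\rfloor$ from $W(p',q')$ to $W(p,q)$; see [3]. It preserves edges because $\lfloor q'p/p'\rfloor\ge q$. It fixes $0$, so it maps near cliques bijectively onto near cliques.

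Given a point $x$ of $M_0=M_0^*$ for $W(p,q)$, put $x'_{ik}=x_{\varphi(i)\varphi(k)}$. Each constraint of $M_0^*$ for $x'$ is such a constraint for $x$. If $x$ projects to $\xi\mathbf 1$, so does $x'$. □

**Theorem 2** *Let $G=W(p,q)$ and $g=\gcd(p,q)$. Then $\bigcap_jN_j(K,K)$ satisfies $x(V)\le q$ if and only if $p\ge3q$ or $\kappa(r-g)\le q$.*

*Proof* By Theorem 1 we may assume $p<3q$. Lemma 5 gives $\xi(p,q)=\xi(p/g,q/g)$, and the stated condition says that $(p/g,q/g)$ is not exceptional. So we may assume $g=1$. Sufficiency then follows from Theorem 1.

Let $(p,q)$ be exceptional. The polynomial $1+z+\dots+z^{q-1}$ vanishes at no $p$th root of unity, so the incidence vectors of the windows are linearly independent. They span a $(p-1)$-dimensional simplex in the hyperplane $x(V)=q$, with barycentre $(q/p)\mathbf 1$. By Theorem 1, $N_0$ contains this simplex and a point with $x(V)>q$. By convexity it contains $(q/p+\delta)\mathbf 1$ for some $\delta>0$. □

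For example, on $W(22,8)$ the closure implies the web inequality although no single $N_j$ does. We now measure how large the violation can be.

**Lemma 6** *Let $H$ be triangle-free and let $o$ be a vertex of $H$. The point $\frac4{11}\mathbf 1$ has a non-negative lifting that satisfies all CVIs, and all CPIs $t(C,C')\ge0$ with $|C|\le1$ or $o\in C$.*

*Proof* We give all values in units of $1/11$. For a non-adjacent pair, put
$$x_{ik}=\begin{cases}2&\text{if } o\in\{i,k\},\\ 3&\text{if } i,k\in V(o),\\ 1&\text{otherwise.}\end{cases}$$

Consider a CVI with $i\notin\{k,l\}$, where $\{k,l\}$ is an edge. If $x_{ik}=3$, then $i\in V(o)$ and $l\notin V(o)$, so $x_{il}\le1$. Hence $x_{ik}+x_{il}\le4$ in all cases. The CVIs for smaller cliques follow.

For the CPIs, recall that neighbourhoods in $H$ are stable. If $C=\emptyset$, then $x(C')\le8$. If $C=\{i\}$, then $s(k,C)=4$ on $V(i)$ and $s(k,C)\le3$ elsewhere. The sum over $C'$ is therefore at most $7=11-x(C)$. If $C=\{o,i\}$, then $s(k,C)=2$ on $V(i)\setminus\{o\}$ and $s(k,C)\le1$ elsewhere. The sum over $C'$ is at most $3=11-x(C)$. □

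**Theorem 3** *For $G=W(p,q)$, let $\beta$ be the maximum of $x(V)$ over $\bigcap_jN_j(K,K)$. Then $\beta<\frac{12}{11}q$. If $\frac{11}4q\le p<3q$, then $\beta=\frac4{11}p$. In particular, $\beta/q\to12/11$ along the webs $W(3q-1,q)$.*

*Proof* For $p\ge3q$ we have $\beta=q$, so let $p<3q$. The pairs $(11,4)$, $(8,3)$ and $(2n+1,n)$, $n\ge2$, are not exceptional. Among them choose $(p',q')$ with $p'/q'$ as large as possible subject to $p'/q'\le p/q$. Theorem 1 and Lemma 5 give $\beta\le pq'/p'$. Consequently $\beta/q$ is strictly less than

- $12/11$, if $p/q\in[11/4,3)$;
- $33/32$, if $p/q\in[8/3,11/4)$;
- $16/15$, if $p/q\in[5/2,8/3)$;
- $1+\frac1{n(2n+3)}\le15/14$, if $2+\frac1{n+1}\le p/q<2+\frac1n$ with $n\ge2$.

In the first range $\beta\le4p/11$, and Lemma 6 with $o=j$ gives the reverse inequality. □

## 6 Complete descriptions

By (F2), describing $\mathrm{STAB}(W(p,q))$ requires the inequalities of induced subwebs, including those that avoid $j$.

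**Theorem 4** *Let $G=W(p,q)$ and $j\in V$. Then $N_j(K,K)=\mathrm{STAB}(G)$ if and only if*
$$p\ge4q-4,\qquad\text{or}\qquad p\le2q+2,\qquad\text{or}\qquad(p,q)\in\{(13,5),(19,8)\}.$$

The two sporadic webs are known obstructions to $t$-perfection; see Holm, Torres and Wagler [8] and Bruhn and Fuchs [4]. The search for Möbius ladders $W(4n+4,2n+1)$ at the end of the proof parallels that classification.

*Proof* We first record that, by (F3), $W(2q'+2,q')$ is an induced subgraph of $W(2q+r,q)$ if and only if
$$2q\le rq'\qquad\text{and}\qquad(r+2)(q'-1)\le4(q-1). \tag{7}$$

**Sufficiency.** By (F2), it suffices to derive $x(H)\le q'$ for every induced $H=W(p',q')$ with $\gcd(p',q')=1$. We claim that one of the following holds:

1. $p'\ge3q'$;
2. $p'=2q'+1$;
3. $H=W(8,3)$ and $p=4q-4$;
4. $H=G$ and $(p,q)$ is not exceptional.

If $p\ge4q-4$, then (F3) gives $p'\ge4q'-4$. Apart from case 1, this leaves $(p',q')=(5,2)$ and $(8,3)$. The latter forces $p=4q-4$.

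For the other listed webs we have $\omega=2$ and $r\le3$, so $(p,q)$ is not exceptional. If $H\ne G$, then (F3) gives $q'<q$ and $p'-2q'\le rq'/q<r$. Thus case 2 holds unless $r=3$ and $p'=2q'+2$. But then (7) gives $q'=4$ for $q=5$ and $q'=6$ for $q=8$, contrary to coprimality. This proves the claim.

If $j\in H$, Theorem 1 applies in all four cases. Otherwise, list $H$ as in (2) with $z_0<j<z_1$. By (2),
$$z_{2-q'},\dots,z_{q'-1}\in\bar V(j),\qquad z_{q'+1},\dots,z_{p'-q'}\in V(j). \tag{8}$$
In case 1, these runs have lengths $2q'-2\ge q'$ and $p'-2q'\ge q'+(p'\bmod q')$. So Proposition 1 applies.

In cases 2 and 3 we use a fixed clique, as in [7]. Suppose that $C\subseteq H$ is a near clique and that $H\setminus C$ is partitioned into $q'$ far cliques. Adding the $q'$ CPIs gives
$$x(H\setminus C)+\sum_{w\in C}\Bigl(q'x_w-\sum_{i\in H\setminus\{w\}}x_{wi}\Bigr)\le q' .$$
The non-neighbours of $w$ in $H$ split into $q'-1$ edges as in (5). By Lemma 1(c), each bracket is at least $x_w$. Hence $x(H)\le q'$.

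In case 2, take $C=\{z_{q'+1}\}$ and the edges $\{z_{i-q'},z_i\}$ for $1\le i\le q'$. In case 3, the relations $z_{i+2}-z_i\le q-1$ are all equalities, since $p=4(q-1)$. Therefore $z_3\ge j+q$ and $z_6\le j+p-q$, so $C=\{z_3,z_6\}$ is near. Take the edges $\{z_1,z_4\}$, $\{z_0,z_5\}$ and $\{z_2,z_7\}$. In both cases the edges are far by (8).

**Necessity.** Suppose that $(p,q)$ is not listed, and let $j=0$. By Lemma 2, it suffices to find an induced $W(4n+4,2n+1)$, $n\ge1$, which avoids $j$ and in which the neighbours of $j$ form a stable set.

First let $3q\le p\le4q-5$. Put $Q=q-1$ and $e=p-3Q$, so that $3\le e\le Q-1$. Consider the vertices
$$1,\quad Q-1,\quad Q,\quad Q+e,\quad 2Q,\quad p-Q,\quad p-Q+1,\quad p-1 .$$
Their cyclic gaps are $Q-2,\,1,\,e,\,Q-e,\,e,\,1,\,Q-2,\,2$. Any two consecutive gaps sum to at most $Q$, and any three to at least $Q+1$. By (2), the vertices induce $W(8,3)$. Among them only $Q+e$ and $2Q$ are adjacent to $0$, and these two are non-adjacent.

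Now let $p<3q$, so that $r\ge3$. Let $n\ge1$ be least with $(2n+1)r\ge2q$. Then $2q\ge(2n-1)r+1$. For $q'=2n+1$, condition (7) reduces to
$$n(r+2)\le2q-2 .$$
For $n=1$ this follows from $q>r$. For $n\ge2$ it follows from the lower bound on $2q$ whenever $(n-1)(r-2)\ge3$.

The remaining pairs are $(n,r)=(2,3),(2,4),(3,3)$. For these, the lower bound gives $q\ge5,7,8$ respectively, while we need $q\ge6,7,9$. The only failures are thus $W(13,5)$ and $W(19,8)$, which are listed.

The subweb obtained is proper because $r\ne2$, so we can rotate it to avoid $j$. The neighbours of $j$ form a stable set because $G$ is triangle-free. □

**Theorem 5** *Let $G=W(p,q)$. Then $\bigcap_jN_j(K,K)=\mathrm{STAB}(G)$ if and only if $G$ has no induced web whose parameters are coprime and exceptional. For $p\ge3q$, this condition is equivalent to $2p>7(q-1)$.*

*Proof* Sufficiency follows from (F2) and Theorem 1. For necessity, let $H=W(p',q')$ be an induced web with coprime exceptional parameters.

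Suppose $p<3q$. For each $j$ there is some $\xi_j>q'/p'$ with $\xi_j\chi^H\in N_j$. For $j\in H$ this follows from Theorem 2, Lemma 1 and extension by zeros. For $j\notin H$ it follows from Lemma 2, since $G$ is triangle-free and $p'-2q'\ge4$ is coprime to $q'$. Each $N_j$ is convex and contains the origin. So $(\min_j\xi_j)\chi^H$ lies in the closure, and it violates $x(H)\le q'$.

Suppose $p\ge3q$. Since $q'\ge5$ and $p'\le3q'-1$, (F3) gives
$$\frac p{q-1}\le\frac{3q'-1}{q'-1}\le\frac72 .$$
Conversely, if $2p\le7(q-1)$, then $W(14,5)$ is an induced subgraph by (F3). This proves the last assertion, and allows us to take $H=W(14,5)$.

We show that $\frac4{11}\chi^H$ lies in every $N_j$. If $j\in H$, extend the lifting of Lemma 6 with $o=j$ by zeros. If $j\notin H$, then by (8) the neighbours of $j$ in $H$ lie among $z_5,\dots,z_{10}$. The only edge on these vertices is $\{z_5,z_{10}\}$, so Lemma 6 with $o=z_5$ applies. The point has $x(H)=56/11>5$, and hence is not in $\mathrm{STAB}(G)$. □

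## 7 Conclusions

The sufficient condition $r\le\omega$ of [7] has been replaced by a necessary and sufficient one. For induced webs containing $j$, passing from $N(K,K)$ to $N_j(K,K)$ loses the web inequality only for the triangle-free webs described by (1). When the graph is a web, the closure overestimates the stability number by a factor less than $12/11$, and we have identified all cases in which $N_j(K,K)$ or the closure equals the stable set polytope.

Two questions remain. We have not determined the exact closure bound for the webs that fail the condition of Theorem 2 and have $p/q<11/4$. It is also open whether the certificates of Lemma 3, whose first factors have at most two vertices, can be used to reduce the cut generating linear programs of [7] in practice.
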